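# Which Primitives and Comparators Give Wait-Freedom From Finitely Many Objects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which deterministic read-modify-write primitives give a wait-free universal construction for infinitely many processes from finitely many base objects of unbounded width. We prove that the primitives must contain a *priority sequence*: an infinite sequence of updates whose combined effect reveals the least index applied. In the presence of double-width compare-and-swap this condition is also sufficient, and one object is then enough. We also classify all sets of comparators for generalized compare-and-swap that include equality. For $n$ processes the optimal number of objects is $\Theta(1+n/\ell)$, where $\ell$ is the length of the longest *ladder* of the comparators. For infinitely many processes, two objects suffice if there is an infinite ladder. Otherwise, no function of the point contention bounds the space of even a counter.

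## 1 Introduction

The *generalized compare-and-swap* (GCAS) of Hadzilacos, Thiessen and Toueg [1] is a conditional write. GCAS($c,O,a,v$) stores $v$ in $O$ and returns true if the current value $x$ of $O$ satisfies $c(x,a)$, and it returns false otherwise. The comparator $c$ is arbitrary, and equality gives compare-and-swap (CAS).

With the comparator $>$, they obtain a wait-free universal construction [3] for the infinite arrival model [5]. All processes announce their operations in a single object, where an older operation displaces a younger one. Their sequel [2] uses this mechanism to save space and asks whether CAS could do the same. Behind this lies a more general question: what must a primitive be able to do so that processes do not need announcement objects of their own?

In this paper, we answer this question when space is the number of base objects and the objects have unbounded width, as in [6, 10]. The answer is that the mechanism of [1] is, in an abstract form, the only one. Call a sequence of updates $f_1,f_2,\dots$ a *priority sequence* if for every $t$ there is a starting value with the following property: after any subset of $f_1,\dots,f_t$ is applied, once each and in any order, the resulting value determines the least index applied, or that none was. For a set $F$ of primitives, a *tagged $F$-object* has two fields. It supports $F$ on one field, and read and CAS on both together.

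**Theorem 1.** *Let $F$ be any set of deterministic read-modify-write primitives. In the infinite arrival model the following are equivalent, where implementations are wait-free and linearizable.*

- *(a) $F$ contains a priority sequence.*
- *(b) Every type has an implementation from one tagged $F$-object.*
- *(c) A GCAS object over $\mathbb N$ with comparators $=$ and $>$ has an implementation from finitely many tagged $F$-objects.*
- *(d) A queue has an implementation from finitely many tagged $F$-objects.*

The tag is needed only for sufficiency. Condition (a) ignores what the primitives return, and a finite union of sets satisfies it only if one of the sets does. For example, CAS, swap, fetch-and-increment (F&I) and max-update over $\mathbb N$ do not suffice, even all together on the same objects.

For GCAS we prove more, and without tags. A *guard* is a set of the form $\{x : c(x,a)\}$. A *ladder* consists of values $v_1,v_2,\dots$ and guards $G_1,G_2,\dots$ such that $v_j\in G_i$ if and only if $i<j$. Let $\Gamma$ be any set of comparators that includes equality. A *$\Gamma$-object* supports read and GCAS with these comparators.

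**Theorem 2.** *Consider the infinite arrival model. If $\Gamma$ has an infinite ladder, there is a wait-free universal construction from two $\Gamma$-objects. Otherwise, every wait-free counter from $\Gamma$-objects occupies unboundedly many objects at times when no operation is pending, even with dynamic allocation.*

**Theorem 3.** *Consider $n\ge2$ processes. If the longest ladder of $\Gamma$ has length $\ell$, then the least number $m$ of $\Gamma$-objects in a wait-free universal construction satisfies*
$$\frac{n-1}{2\ell+1}\;\le\; m\;\le\;\Big\lceil\frac{2n}{\ell-1}\Big\rceil+1 .$$
*The lower bound holds already for a counter. If $\Gamma$ has ladders of every finite length, then $m\le 2$.*

One consequence is that $<$ and $>$ over $\mathbb N$ are not equally powerful. With equality, each gives a two-object construction for every fixed $n$, but only $>$ gives one for infinite arrivals.

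The closest earlier lower bounds concern CAS and primitives like it. Fich, Hendler and Shavit [6] proved that $\Omega(n)$ objects are needed with reads, writes and primitives that change an object at only one of its values. Bédin et al. [7] proved that, under infinite arrivals, CAS cannot keep space bounded by the number of active processes. Che [8] obtained both separations for implementing a resettable min-update register. On the positive side, consensus is universal under infinite arrivals given infinitely many objects [9], and a wide fetch-and-add object can hold the announcements of $n$ processes [11].

Theorem 1 covers arbitrary primitives, including F&I and swap, whose steps cannot simply be made invisible. In addition, each of our lower bounds comes with a converse.

We use several ideas from earlier work. The "levelled" sequences of [6], in which the pending step of least index is always visible, are the finite ancestor of priority sequences, and the hiding step in Section 7 is theirs. Algorithm 2 adapts the construction of [1], with fixed integer keys in place of timestamps as in [8]. Ladders come from stability theory [12]. Outvoting stale messages by repetition, as in Algorithm 3, is familiar from self-stabilizing data links [13].

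## 2 Model Sketch

Processes are asynchronous and deterministic, have distinct integer identifiers, and may crash. Either their number $n$ is known, or infinitely many may arrive, with no bound on concurrency. A *run* is a sequence of invocations, responses and steps on base objects. Local computation is free.

All implementations are linearizable [4]. A process *starves* if it takes infinitely many steps within one operation, and an implementation is *wait-free* if no process starves in any run. A type $\mathcal T$ has countably many states, operations and responses. It is given by an initial state $s_0$ and a total procedure $apply_{\mathcal T}$ that maps an operation and a state to a new state and a response.

Values come from a countably infinite set $V$, so one value can encode any finite structure. A *primitive* consists of an update $f:V\to V$ and a response function $\rho$. Applied to an object with value $x$, it atomically stores $f(x)$ and returns $\rho(x)$. Arguments are part of the primitive, so "add 4" and "add 8" are different primitives. We name a primitive by its update.

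A tagged $F$-object stores a pair $(tag,data)\in V\times V$. Read and CAS act on the pair. Primitives of $F$ act on $data$ and leave $tag$ unchanged. For $\Gamma$-objects, we write GCAS($O,G,v$) for a GCAS with guard $G$ and new value $v$. Any guard can be combined with any new value.

Section 7 also allows *dynamic allocation*, as in [2]. In addition to the static objects, a process may obtain an unallocated object, with a fixed initial value, from a memory manager, and it may free allocated objects. A correct implementation never accesses or frees an unallocated object, whichever objects the manager hands out. An implementation has *quiescent space at most $m$* if at most $m$ objects, static ones included, are allocated whenever no operation is pending.

## 3 Definitions and Basic Facts

Let $f_1,\dots,f_t$ be functions from a set to itself. A *word* $w$ is a sequence of distinct indices from $\{1,\dots,t\}$. We write $x\cdot w$ for the result of applying the corresponding functions to $x$ in that order. We write $\min w$ for the least index in $w$, which is $\infty$ if $w$ is empty.

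**Definition 4 (Priority sequence).** A value $x$ is an *origin* for $f_1,\dots,f_t$ if $x\cdot u=x\cdot w$ implies $\min u=\min w$ for all words $u$ and $w$. An infinite sequence is a *priority sequence* if each of its finite prefixes has an origin.

Different prefixes may have different origins. For example, over $\mathbb N$ the first $t$ of the updates $f_k(x)=\min(x,k)$ have origin $t+1$. The updates $f_k(x)=x+2^k$ have origin $0$.

An origin for a finite sequence is an origin for each of its subsequences. Hence:

**Observation 5.** *Every infinite subsequence of a priority sequence is a priority sequence. So if a finite union of sets contains a priority sequence, one of the sets does.*

Comparing the five words on two indices gives:

**Observation 6.** *If $f$ precedes $g$ in a priority sequence, there is an $x$ such that $x$, $f(x)$ and $g(x)$ are distinct, and $g(x)$ differs from both $f(g(x))$ and $g(f(x))$.*

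**Definition 7 (Ladder).** A finite or infinite sequence of pairs $(G_i,v_i)$, each a guard of $\Gamma$ and a value, is a *ladder* if $v_j\in G_i\iff i<j$ for all $i$ and $j$. It is a *weak ladder* if $v_j\in G_i$ and $v_i\notin G_j$ whenever $i<j$.

The values of a ladder are distinct, since $G_i$ separates $v_i$ from all later values. In particular, the longest ladder of equality has length 2.

**Lemma 8.** *A weak ladder of length $L$ yields a ladder of length $\lfloor L/2\rfloor$. An infinite weak ladder yields an infinite ladder.*

*Proof.* Take the pairs $(G_{2i},v_{2i-1})$. If $i<j$ then $2i<2j-1$, so $v_{2j-1}\in G_{2i}$. If $i\ge j$ then $2j-1<2i$, so $v_{2j-1}\notin G_{2i}$. ∎

**Lemma 9.** *None of the following contains a priority sequence:*

- *(a) a finite set of primitives;*
- *(b) the writes and swaps;*
- *(c) the max-updates $x\mapsto\max(x,a)$ over $\mathbb N$;*
- *(d) the GCAS operations of a set $\Gamma$ with no infinite ladder, and in particular the CAS operations.*

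*Proof.* We apply Observation 6 to a supposed priority sequence. In (a), two terms $f$ and $g$ are equal, so $f(x)=g(x)$. In (b), $g(f(x))=g(x)$ for any two terms. In (c), some term $f$ is followed by a term $g$ with an argument at least as large, so again $g(f(x))=g(x)$.

In (d), let the $i$th term have guard $G_i$ and new value $v_i$. Let $f$ and $g$ be terms $i<j$. Both change $x$, so $f(x)=v_i$ and $g(x)=v_j$. Then $f(v_j)\ne v_j$ gives $v_j\in G_i$, and $g(v_i)\neq v_j$ gives $v_i\notin G_j$. So the terms form an infinite weak ladder, which is impossible by Lemma 8. ∎

## 4 Two Wait-Free Universal Constructions for Infinite Arrivals

The two constructions share their bookkeeping. An operation $o$ is identified by its owner, its sequence number at that owner, and the operation of $\mathcal T$ that it performs. It makes two *requests*: $\langle o,1\rangle$ asks that $o$ be applied, and $\langle o,2\rangle$ asks that its response be discarded. Fix an injection from requests to integers greater than 1, and identify each request with its image, which we call its *key*.

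Processes share a *ledger* $\sigma$ with three components:

1. a round number $\sigma.round$, initially 1;
2. a state of $\mathcal T$, initially $s_0$;
3. a set of *records* $(o,r)$, initially empty.

Request $\langle o,1\rangle$ is *open* in $\sigma$ if $\sigma$ has no record for $o$, and $\langle o,2\rangle$ is open if $\sigma$ has one. The numbers $1$ and $\infty$ are never open.

The ledger changes only from $\sigma$ to $next(\sigma,j)$ for some $j$. This increments the round number. If $j$ is open, it also *serves* $j$. Serving $\langle o,1\rangle$ applies $o$ to the state and adds a record with the response. Serving $\langle o,2\rangle$ deletes that record.

Each construction provides a procedure Submit($k$). It repeatedly reads the ledger, and returns the first ledger it reads at the top of its loop in which $k$ is not open. Operations are performed as follows.

```
procedure DoOp(o)
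    σ := Submit(⟨o,1⟩)
    Submit(⟨o,2⟩)
    return the response in σ's record for o
```

**Lemma 10.** *Suppose that (S1) a request $k$ is served only after Submit($k$) has begun, and (S2) $\langle o,1\rangle$ is never served after $\langle o,2\rangle$. Then:*

- *(a) each request is served at most once;*
- *(b) while Submit($k$) is in progress, $k$ is open if and only if it has not been served;*
- *(c) the implementation is linearizable, and every record belongs to a pending operation.*

*Proof.* By the definition of open, the services of the two requests of $o$ alternate, starting with $\langle o,1\rangle$. With (S2), this gives (a).

By (S1), the record of $o$ is not deleted during the first call to Submit. This gives (b) for $\langle o,1\rangle$. The record therefore exists when the second call begins, and by (a) it never reappears once deleted. This gives (b) for $\langle o,2\rangle$.

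Linearize $o$ when $\langle o,1\rangle$ is served, and drop $o$ if this never happens. By (S1) and (b), every completed operation is linearized, and each linearization point lies within its operation. The state changes only at these points, according to $apply_{\mathcal T}$, and $o$ returns the response computed there. Finally, by (b), $o$ returns only after its record is deleted. ∎

### 4.1 One Object From a Priority Sequence

Let $f_1,f_2,\dots$ be a priority sequence in $F$, and let $x_t$ be an origin for its first $t$ terms. By Definition 4 there is a function $least_t$ with $least_t(x_t\cdot w)=\min w$ for every word $w$ over $\{1,\dots,t\}$.

Algorithm 1 keeps the ledger in the tag of a tagged $F$-object $X$. Round $t$ starts with $x_t$ in the data field. Request $k$ *signals* by applying $f_k$. The process that ends the round serves the least key that signalled, if it is open. Two rules keep the data field decodable: key $k$ does not signal before round $k$, and it signals at most once per round.

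```
Algorithm 1.  X is initially (initial ledger, x_1).

procedure Submit(k)
1   last := 0
2   loop
3       (σ, x) := X;  t := σ.round
4       if k is not open in σ then return σ
5       if t ≥ k and t > last then
6           apply f_k to X.data
7           (σ', -) := X;  last := σ'.round
8       else CAS(X, (σ, x), (next(σ, least_t(x)), x_{t+1}))
```

**Lemma 11.** *The CAS that ends a round installs $next(\sigma,j)$, where $j$ is the least key that signalled in that round, or $\infty$ if none did.*

*Proof.* Round numbers only increase. So by line 5, a key that signals in round $t$ is at most $t$. After it signals, line 7 sets $last\ge t$, so its next signal comes in a later round.

Hence the signals of round $t$ form a word $w$ over $\{1,\dots,t\}$, and the data field equals $x_t\cdot w$ when the round ends. The successful CAS on line 8 expects exactly this value, so $least_t(x)=\min w$. ∎

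**Theorem 12.** *Algorithm 1 gives a wait-free linearizable implementation of $\mathcal T$.*

*Proof.* By Lemma 11, a request is served only at the end of a round in which it signalled. This gives (S1). It also gives (S2), because all signals of $\langle o,1\rangle$ precede those of $\langle o,2\rangle$. So Lemma 10 applies.

Suppose for contradiction that some call Submit($k$) takes infinitely many steps. Choose the least such $k$, and let $p$ be the caller. By Lemma 10(b), $k$ remains open and is never served.

Every round ends. If round $t$ lasted forever, $X$ would change at most $t$ times in it, and $p$ would signal at most once in it. So $p$ would eventually execute lines 3 and 8 with no change of $X$ in between, and end the round.

By line 5, it follows that $k$ signals in infinitely many rounds. There are finitely many smaller keys, and each signals finitely often by the choice of $k$. So $k$ is the least key to signal in some round. By Lemma 11 it is served, a contradiction. ∎

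### 4.2 Two Objects From an Infinite Ladder

A GCAS on a $\Gamma$-object overwrites the whole value, so it preserves no tag. Algorithm 2 therefore keeps the ledger in an object $S$ and announcements in a second object $A$, as in [1].

Let $(G_i,v_i)_{i\ge1}$ be a ladder. We say that $A$ *holds* $j$ if its value is $v_j$. Line 4 succeeds exactly when $A$ holds a key larger than $k$.

```
Algorithm 2.  S is initially the initial ledger; A is initially v_1.

procedure Submit(k)
1   loop
2       σ := S
3       if k is not open in σ then return σ
4       GCAS(A, G_k, v_k)
5       read A; let its value be v_j
6       if j is open in σ then CAS(S, σ, next(σ, j))
7       else CAS(A, v_j, v_k)
```

**Theorem 13.** *Algorithm 2 gives a wait-free linearizable implementation of $\mathcal T$.*

*Proof.* Only Submit($k$) writes $v_k$, which gives (S1). Round numbers never repeat, so the process that ends a round executes lines 2–6 within that round. Once $A$ has held $\langle o,2\rangle$, it never again holds $\langle o,1\rangle$. These two facts give (S2), so Lemma 10 applies.

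Suppose for contradiction that some call Submit($k$) takes infinitely many steps. Choose the least such $k$, and let $p$ be the caller. By Lemma 10(b), $k$ is open at all times after the call begins. Choose a time $T$ during the call after which:

- no call with a smaller key takes a step, and
- no step is taken in a loop iteration that read $S$ before Submit($k$) began.

Such a $T$ exists because there are finitely many of these calls and iterations, and each takes finitely many steps.

**Claim 13.1.** *From some time $T'\ge T$ onwards, $A$ holds a fixed $j$.*

This is clear if $A$ never changes after $T$. If it does change, it holds only keys at least $k$ from then on. So it holds $k$ just after $p$ next executes line 4. No later execution of line 4 succeeds. No process executes line 7 with $j=k$ after $T$, because $k$ is open in the ledger that it read. So $A$ holds $k$ forever. This proves the claim.

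Consider any iteration of $p$ that starts after $T'$. If it finds that $j$ is not open, then $j\ne k$ and line 7 changes $A$, contradicting the claim. So it executes the CAS on line 6, and $S$ changes during the iteration whether or not this CAS succeeds.

Thus $S$ changes infinitely often. Every change after $T'$, except possibly the first, is made by a process that read $A$ after $T'$, and so it serves $j$. This contradicts Lemma 10(a). ∎

## 5 A Wait-Free Universal Construction From a Finite Ladder

Now let there be $n$ processes and a ladder of length $\ell\ge2$. There are two new difficulties. The ladder has too few values to name operations. Priorities must also be reused, so a delayed process may signal with a priority that now belongs to another process.

At a high level, the state object asks each process a yes/no question: "is your operation the $g$th operation of $\mathcal T$?" The process answers with one of two signals assigned to its current rank. An answer is believed only after $n+2$ copies have arrived, which is more than delayed processes can produce.

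**Signals.** Split the *signals* $1,\dots,2n$ into $\lceil 2n/(\ell-1)\rceil$ blocks of at most $\ell-1$ consecutive signals. Each block has one object, initially $v_\ell$, which means empty. If $z$ is the $a$th signal of its block, let $A_z$ be the object of that block, and say that it *holds* $z$ when its value is $v_a$. Define
$$\mathrm{Send}(z)=\mathrm{GCAS}(A_z,G_a,v_a),\qquad \mathrm{Clear}(z)=\mathrm{CAS}(A_z,v_a,v_\ell).$$
So Send($z$) succeeds exactly when $A_z$ is empty or holds a larger signal.

**The state object.** Enumerate the operations of $\mathcal T$ as $op_1,op_2,\dots$. One further object $S$ stores a round number, a state of $\mathcal T$, and a field $last$, initially $1$, $s_0$ and $\infty$. For each process $q$ it also stores:

- $rank(q)$, where the ranks form a permutation of $1,\dots,n$;
- $count(q)$, the number of operations of $q$ applied so far, and the latest response $resp(q)$;
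- $guess(q)$, initially 1;
- two vote counters $yes(q)$ and $no(q)$, initially 0.

The *question* of $q$ is the triple $(rank(q),count(q),guess(q))$.

The function $tally(\sigma,z)$ increments the round number and sets $last:=z$. If $z<\infty$, it then does the following, where $q$ is the process of rank $\lceil z/2\rceil$.

1. It increments $yes(q)$ if $z$ is odd, and $no(q)$ if $z$ is even.
2. If $no(q)=n+2$, it increments $guess(q)$.
3. If $yes(q)=n+2$, it applies $op_{guess(q)}$ to the state, stores the response in $resp(q)$, increments $count(q)$, and sets $guess(q):=1$. It decrements every rank larger than that of $q$, and gives $q$ rank $n$.
4. It zeroes both vote counters of every process whose question changed.

```
Algorithm 3.  Code for the c-th operation of process p.

procedure DoOp(op_e)
1   loop
2       σ := S;  r := σ.rank(p)
3       if σ.count(p) = c then return σ.resp(p)
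4       if σ.guess(p) = e then Send(2r-1) else Send(2r)
5       if σ.last < ∞ then Clear(σ.last)
6       read each signal object;  z := least signal seen (∞ if none)
7       CAS(S, σ, tally(σ, z))
```

The process that ends a round executes lines 2–7 within that round. If its $z$ is finite, we say that the round *counts* $z$. We also say that it counts the particular Send that wrote the copy of $z$ that was read.

**Lemma 14.** *Each Send is counted at most once.*

*Proof.* Suppose round $t$ counts a Send of $z$. The process that ends round $t+1$ executes Clear($z$) before line 6. The value written by that Send is overwritten by this Clear or earlier. This precedes the reads on line 6 of the processes that end rounds $t+1,t+2,\dots$. ∎

**Lemma 15.** *Suppose that counting $z$ in round $t$ raises a vote counter of $q$ to $n+2$. Then $q$ itself has sent $z$, in an iteration that read the question $q$ has in round $t$.*

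*Proof.* Let $t_0,\dots,t$ be the maximal interval of rounds ending at $t$ in which the question of $q$ is constant. The counters of $q$ are zero in round $t_0$. By Lemma 14, these rounds count $n+2$ distinct Sends of $z$.

At most one of these Sends occurred before round $t_0$ began, since its value must still be in $A_z$ at that moment. At most $n$ of the others belong to iterations that read $S$ before that moment, since each process has at most one iteration in progress then. So some Send belongs to an iteration that read $S$ in one of the rounds $t_0,\dots,t$. In these rounds rank $\lceil z/2\rceil$ belongs to $q$, so the sender is $q$. ∎

**Lemma 16.** *Algorithm 3 is linearizable. Moreover, while the $c$th operation $op_e$ of $q$ is pending and $count(q)\ne c$, we have $count(q)=c-1$ and $guess(q)\le e$.*

*Proof.* By line 3, $q$ has always completed at most $count(q)$ operations. We show by induction on the run that it has always invoked at least $count(q)$.

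As long as this holds, an iteration of the $c$th operation of $q$ that reaches line 4 has read $count(q)=c-1$. Suppose a vote counter of $q$ reaches $n+2$ when $count(q)=d$. By Lemma 15, $q$ has invoked its $(d+1)$st operation, say $op_e$. Moreover, $guess(q)=e$ if the counter is $yes(q)$, and $guess(q)\ne e$ if it is $no(q)$.

This completes the induction. It also shows that $guess(q)$, which starts at 1, never passes $e$. Finally, the $(d+1)$st increment of $count(q)$ applies exactly the $(d+1)$st operation of $q$, while that operation is pending. Linearize the operation there. Its response remains in $resp(q)$ until after $q$ returns it. ∎

**Theorem 17.** *Algorithm 3 is wait-free.*

*Proof.* Suppose for contradiction that some process starves. Then there are infinitely many rounds, since $S$ changes during each of its iterations.

The pending operation of a starving process is never applied. So its rank does not increase during that operation, and is eventually constant. Let $p$ be the starving process with the least eventual rank $r$. By Lemma 16, the question of $p$ is eventually constant. From then on $p$ sends one fixed signal $z\in\{2r-1,2r\}$, infinitely often.

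**Claim 17.1.** *Only finitely many rounds count a signal at most $z$.*

Once the rank of $p$ is constant, no process of smaller rank has an operation applied, since that would lower the rank of $p$. These processes keep their ranks and invoke finitely many operations. They do not starve, by the choice of $p$, so they take finitely many steps. All remaining processes other than $p$ eventually send only signals above $2r$.

Hence signals below $z$ are sent finitely often, and by Lemma 14 they are counted finitely often. If $z$ were counted infinitely often, a vote counter of $p$ would reach $n+2$ after its question became constant, and the question would change. This proves the claim.

By the claim, $last>z$ from some round onwards. So eventually no process clears a signal at most $z$. After the next Send($z$) by $p$, the object $A_z$ holds a signal at most $z$. It does so forever, because successful Sends only lower it and Clears of larger signals fail. Every round that starts later counts a signal at most $z$, contradicting the claim. ∎

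## 6 Proof That Priority Sequences Are Necessary

Both lower bounds keep a list of pending operations and let an operation advance at the expense of later ones, in the manner of a finite-injury argument.

**Definition 18 (Staged run).** A *staged run* is an infinite run built in finite stages, together with a list of pending operations that is initially empty. Each stage is of one of two kinds.

- In an *arrival*, an operation is invoked and appended to the list.
- In an *advance at $i$*, the $i$th operation takes one step and the earlier ones take none. The first $i$ operations keep their positions. Later ones may take steps and may be removed from the list.

**Lemma 19.** *In a staged run of a wait-free implementation, for every $t$ there is a stage after which the first $t$ positions hold fixed operations that take no further steps. In particular, the length of the list tends to infinity and there are infinitely many arrivals.*

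*Proof.* We use induction on $t$, the case $t=0$ being trivial. Once the first $t-1$ positions have settled, every advance is at a position at least $t$. If position $t$ is vacant, the next stage must therefore be an arrival, which fills it. The operation in position $t$ is never removed after that. By wait-freedom it takes finitely many steps. ∎

The step of an arbitrary primitive cannot always be erased, because it may leave a permanent trace or be seen by the next process. We instead *replace* it by steps of younger operations that have the same effect on memory, and then crash every process that could tell the difference.

**Theorem 20.** *Suppose a queue has a wait-free implementation from finitely many objects in the infinite arrival model. Then the primitives supported by one of these objects contain a priority sequence.*

*Proof.* We build a staged run in which each process enqueues its own identifier and does nothing else. Let $E$ be the run so far, and let $p_1,\dots,p_t$ be the owners of the listed operations. A *memory state* is the vector of the values of all objects.

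For each $j\le t$ we maintain a finite run $E_j$ such that:

1. $p_j$ does not appear in $E_j$, and every process that appears in $E_j$ appears in $E$;
2. $E_j$ and $E$ end in the same memory state;
3. each $p_h$ with $h>j$ has the same local state after $E_j$ as after $E$.

**Claim 20.1.** *The next step of $p_j$ after $E$ is not a response.*

Otherwise, let $p_j$ return, and then let a new process dequeue repeatedly on its own. Only finitely many enqueues were invoked, so it eventually obtains the identifier of $p_j$. By properties 1 and 2, it does the same after $E_j$, where that identifier was never enqueued. This contradicts linearizability and proves the claim.

So each $p_j$ is about to apply a primitive to an object. This defines a function $\varphi_j$ on memory states. Let $\mu$ be the current memory state. There are two cases.

**Case 1.** *$\mu$ is an origin for $\varphi_1,\dots,\varphi_t$.* This includes $t=0$. We perform an arrival with a process that does not appear in $E$. Let $E_{t+1}$ be the old $E$, and append the new invocation to $E$ and to $E_1,\dots,E_t$. Properties 1–3 are preserved.

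**Case 2.** *There are words $u$ and $w$ with $\mu\cdot u=\mu\cdot w$ and $i=\min u<\min w$.* Extend $E$ by one step of each process indexed by $u$, in that order. Extend each $E_j$ with $j<i$ in the same way. Extend $E_i$ by one step of each process indexed by $w$. Then remove positions $i+1,\dots,t$ from the list; their owners crash. This is an advance at $i$.

For $j<i$, all indices in $u$ exceed $j$. So the new steps and their responses are the same in $E_j$ and $E$, and properties 1–3 are preserved. For $j=i$, all indices in $w$ exceed $i$. So $p_i$ remains absent from $E_i$, and $E_i$ ends in the memory state $\mu\cdot w=\mu\cdot u$. Property 3 is now vacuous for $i$.

This defines a staged run. By Lemma 19, each position $t$ eventually has a fixed function, which we now call $\varphi_t$. For every $t$, some arrival occurs after the first $t$ positions have settled. The memory state at that arrival is an origin for $\varphi_1,\dots,\varphi_t$. Hence $\varphi_1,\varphi_2,\dots$ is a priority sequence on memory states.

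Infinitely many of its terms access the same object $O$, and they form a priority sequence by Observation 5. They change only the value of $O$. So two words in them, applied to the same memory state, give the same memory state exactly when they give the same value of $O$. Therefore their primitives form a priority sequence. ∎

## 7 Proof That Ladders Are Necessary

For GCAS, steps can be hidden without crashing anyone. This gives bounds for finitely many processes and for quiescent space.

Fix an implementation from $\Gamma$-objects with dynamic allocation. We use a memory manager that answers the $i$th allocation of process $p$ with an object reserved for the pair $(p,i)$. An object is *private to* the operation that allocated it.

**Definition 21 (Erasable).** Let $E$ be a finite run, and let $H$ be a set of operations, each the last one of its owner in $E$. Then $E$ is *$H$-erasable* if:

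- deleting all steps of the operations in $H$ leaves a run $E\setminus H$ in which every remaining step has the same response; and
- every object that is allocated after $E$, and is not private to a member of $H$, is allocated after $E\setminus H$ and has the same value there.

A step of an operation $o$ is *silent* unless it is a GCAS that changes the value of an object not private to $o$.

**Lemma 22.** *Let $E$ be $H$-erasable.*

- *(a) The next step of a process that owns no member of $H$ does not access or free an object private to a member of $H$. Appending this step preserves $H$-erasability.*
- *(b) Appending a silent step of a member of $H$ preserves $H$-erasability.*

*Proof.* In (a), the process has the same local state after $E$ and after $E\setminus H$, so it can take the same step in both. If the step accesses or frees $O$, then $O$ is allocated in both runs, because the implementation is correct. Objects private to members of $H$ are never allocated in $E\setminus H$. So $O$ is not one of them, and it has the same value in both runs. The step therefore has the same response and effect in both. An allocation also returns the same object in both.

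In (b), $E\setminus H$ is unchanged. The step allocates or modifies only objects private to a member of $H$, and freeing an object only weakens the second condition of Definition 21. ∎

**Theorem 23.** *Suppose a counter has a wait-free implementation from $\Gamma$-objects with quiescent space at most $m$.*

- *(a) If it is for $n$ processes and the longest ladder of $\Gamma$ has length $\ell$, then $n-1\le m(2\ell+1)$.*
- *(b) If it is for the infinite arrival model, then $\Gamma$ has an infinite ladder.*

*Proof.* Set one process aside as an observer. With the others we build a staged run of increments. Its list $L$ always consists of all pending operations. We maintain the invariant that the current run $E$ is $H$-erasable for every $H\subseteq L$.

**Claim 23.1.** *The next step of an operation $o\in L$ is not a response.*

Otherwise, let $o$ return, and then let the observer read the counter on its own. By Lemma 22, the resulting run is both $L$-erasable and $(L\setminus\{o\})$-erasable. So the observer obtains the same value in the two erased runs. Neither has a pending increment, and their numbers of completed increments differ by one. This contradicts linearizability and proves the claim.

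Each stage follows the first of three cases that applies.

**Case 1.** *The next step of some listed operation is silent.* We perform it. This is an advance, and Lemma 22 preserves the invariant.

In the remaining cases, the $i$th listed operation $o_i$ is about to perform some GCAS($O_i,G_i,v_i$), and the current value of $O_i$ is in $G_i$. The object $O_i$ is not private to $o_i$. By Lemma 22(a), it is not private to any other listed operation either.

**Case 2.** *There are $i<j$ with $O_i=O_j$ such that $v_j\notin G_i$ or $v_i\in G_j$.* We hide the step of $o_i$ behind that of $o_j$. Let $H\subseteq L\setminus\{o_j\}$.

- If $v_j\notin G_i$, perform the step of $o_j$ and then that of $o_i$. The latter fails, so it is silent. Lemma 22 preserves $H$-erasability.
- Otherwise $v_i\in G_j$. Perform the step of $o_i$ and then that of $o_j$. If $o_i\notin H$, Lemma 22(a) applies to both steps. If $o_i\in H$, the GCAS of $o_j$ succeeds and leaves $v_j$ both with and without the step of $o_i$. Either way, $H$-erasability is preserved.

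Now run $o_j$ on its own until it returns, and remove it from the list. By Lemma 22(a) the invariant holds for the new list. This stage is an advance at $i$.

**Case 3.** *Otherwise.* An idle process other than the observer invokes an increment. This arrival preserves the invariant. Two facts hold just before it.

- The objects $O_i$ number at most $m$. They are allocated and private to no listed operation, so they are allocated after $E\setminus L$, where no operation is pending.
- The pairs $(G_i,v_i)$ pending on any one object form a weak ladder in list order, because Case 2 does not apply.

For (a), suppose that $n-1>m(2\ell+1)$. By Lemma 8, a weak ladder has length at most $2\ell+1$. So whenever Case 3 applies, the list has length at most $m(2\ell+1)$, and an idle process is available. We obtain a staged run whose list has bounded length, contradicting Lemma 19.

For (b), an idle process is always available. By Lemma 19, each position eventually has a fixed pending step. Any finitely many of these steps are pending together at some arrival. So they are all GCAS steps, they involve at most $m$ objects in total, and those on any one object form a weak ladder. One object receives infinitely many of them, and Lemma 8 gives an infinite ladder. ∎

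## 8 Proof of the Main Theorems

*Proof of Theorem 1.* Theorem 12 shows that (a) implies (b), and (c) is a special case of (b).

Over $\mathbb N$, the values $v_i=i$ and guards $G_i=\{x:x>i\}$ form an infinite ladder. So (c) implies (d): substitute the implementation in (c) for the two objects of Algorithm 2.

Assume (d). By Theorem 20, the primitives of a tagged $F$-object contain a priority sequence. By Observation 5 and Lemma 9(a, d), they contain one with no reads or CAS operations on the pair. Its terms are primitives of $F$ acting on the data field. They leave the tag unchanged, so they form a priority sequence in $F$. ∎

*Proof of Theorem 2.* Combine Theorems 13 and 23(b). ∎

*Proof of Theorem 3.* Theorem 23(a) is the lower bound. Lemma 16 and Theorem 17 give the upper bound. For the last statement, use a ladder of length $2n+1$. ∎

We close with three consequences.

**Corollary 24.** *In the infinite arrival model, neither a queue nor a GCAS object with $=$ and $>$ over $\mathbb N$ has a wait-free implementation from finitely many objects over $\mathbb N$ that support read, write, swap, CAS, F&I, max-update, GCAS with $<$, and any finite set of further primitives.*

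*Proof.* The guards of $=$ and $<$ over $\mathbb N$ are finite, whereas the first guard of an infinite ladder is infinite. So by Lemma 9 and Observation 5, these primitives contain no priority sequence. Theorem 20 excludes the queue, and Theorem 13 then excludes the GCAS object. ∎

**Corollary 25.** *Over $\mathbb N$, the space needed by wait-free universal constructions from $\Gamma$-objects is as follows.*

| $\Gamma$ | $n$ processes | Infinite arrivals |
|---|---|---|
| $\{=\}$ | $\Theta(n)$ objects | unbounded quiescent space |
| $\{=,<\}$ | at most 2 objects | unbounded quiescent space |
| $\{=,>\}$ | at most 2 objects | at most 2 objects |

*Proof.* For every $\ell$, the values $v_i=\ell-i$ and guards $G_i=\{x:x<\ell-i\}$, for $i\le\ell$, form a ladder of $<$. The other facts about ladders were noted above. Apply Theorems 2 and 3. (The first row was known [6, 7].) ∎

**Corollary 26.** *Let each value consist of a $w$-bit key and an unbounded payload, and let $\Gamma$ consist of equality on whole values and one kind of test on keys. For $n$ processes, the optimal number of objects is $\Theta(1+n/2^w)$ if the test is $>$. It is $\Theta(1+n/w)$ if the test is equality under an arbitrary bit mask.*

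*Proof.* A subsequence of a ladder is a ladder, so equality on whole values contributes at most two guards to any ladder. The longest ladder of $>$ on keys has length $2^w$, since the keys in such a ladder are distinct and all $2^w$ can be used.

For masks, give $v_i$ the key $2^{i-1}$, and let $G_i$ require the lowest $i$ bits to be zero. This is a ladder of length $w$. Conversely, masked guards are subcubes of $\{0,1\}^w$. In a ladder of length $\ell$ with such guards, the smallest subcube containing the keys of $v_i,\dots,v_\ell$ strictly grows as $i$ decreases. So $\ell\le w+1$. Apply Theorem 3. ∎

## 9 Conclusion

We showed that any wait-free universal construction for infinitely many processes from finitely many objects needs a priority sequence, and that with double-width CAS a priority sequence is enough. For GCAS, ladders determine the optimal number of objects up to a constant factor for $n$ processes, and they determine whether that number is finite under infinite arrivals.

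Our lower bounds allow objects of any width. Our constructions rely on wide objects and are not tuned for step complexity. The ledger of Algorithms 1 and 2 holds at most one record per pending operation, but it holds them all in one object, whereas the cells of [2] have a constant number of fields.

Two questions remain. Can the tag be removed from the sufficiency half of Theorem 1? And is there a characterization for arbitrary primitives, like Theorem 2 for comparators, of when space can be bounded by a function of the point contention?

## References

[1] V. Hadzilacos, M. Thiessen, and S. Toueg, "Generalized compare and swap," arXiv:2410.19102, 2024.

[2] V. Hadzilacos, M. Thiessen, and S. Toueg, "Generalized compare-and-swap and space-efficient universal constructions for the infinite-arrival model," arXiv:2605.19237, 2026.

[3] M. Herlihy, "Wait-free synchronization," *ACM TOPLAS*, vol. 13, no. 1, pp. 124–149, 1991.

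[4] M. Herlihy and J. Wing, "Linearizability: A correctness condition for concurrent objects," *ACM TOPLAS*, vol. 12, no. 3, pp. 463–492, 1990.

[5] M. Merritt and G. Taubenfeld, "Computing with infinitely many processes," in *DISC*, pp. 164–178, 2000.

[6] F. E. Fich, D. Hendler, and N. Shavit, "On the inherent weakness of conditional primitives," *Distributed Computing*, vol. 18, no. 4, 2006.

[7] D. Bédin, F. Lépine, A. Mostéfaoui, D. Perez, and M. Perrin, "Wait-free CAS-based algorithms: The burden of the past," in *DISC*, pp. 11:1–11:15, 2021.

[8] T. Che, "Wait-free locks should not fear later arrivals," arXiv:2607.16571, 2026.

[9] G. Bonin, A. Mostéfaoui, and M. Perrin, "Wait-free universality of consensus in the infinite arrival model," arXiv:1908.02063, 2019.

[10] F. Ellen, R. Gelashvili, N. Shavit, and L. Zhu, "A complexity-based hierarchy for multiprocessor synchronization," in *PODC*, 2016.

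[11] P. Fatourou and N. D. Kallimanis, "A highly-efficient wait-free universal construction," in *SPAA*, pp. 325–334, 2011.

[12] W. Hodges, *Model Theory*. Cambridge University Press, 1993.

[13] S. Dolev, S. Dubois, M. Potop-Butucaru, and S. Tixeuil, "Stabilizing data-link over non-FIFO channels with optimal fault-resilience," *Information Processing Letters*, vol. 111, 2011.
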